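\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\B}{\mathcal{B}^*}
\newcommand{\ip}[3]{\langle #1,#2\rangle_{#3}}

\title{\textbf{One Feature Suffices: A Short Proof of the Exponential Lower Bound for On-Policy and Replay-Buffer Q-Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with function approximation can fail to correct its errors when it trains on the distribution of its own experience. Kumar, Gupta and Levine formalized this as a lower bound: on some MDPs with $2^H$ states and two actions, on-policy and replay-buffer Q-learning need $\Omega(\gamma^{-H})$ exact Bellman projections to converge, if they converge at all, although the features represent $Q^*$ to within $\varepsilon$. We give an elementary proof on the same MDPs using one feature, namely $Q^*$ with $\varepsilon$ added at the initial state. Each projection is then a scalar regression, which raises the magnitude of the weight by at most $\gamma^{H-1}/\varepsilon^2$. The argument covers every discount factor, every sequence of policies and both sampling schemes at once. We also show that the lower bound persists when the features are exact and the algorithm provably converges.
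\end{abstract}

\section{Introduction}

Reinforcement learning (RL) algorithms based on approximate dynamic programming (ADP) repeatedly regress a Q-function onto bootstrapped targets. With function approximation, the training distribution decides which errors each regression removes. Kumar, Gupta and Levine~\cite{discor} observed that the usual choices, the on-policy distribution and the replay buffer, may neglect the transitions from which the errors originate. They called this an absence of \emph{corrective feedback}. Their main theoretical result about it, Theorem~3.1 of~\cite{discor}, is an exponential lower bound on the number of iterations.

Their argument uses a binary tree with a single reward. It obtains nearly orthonormal features from the approximate rank of the identity matrix, following Du et al.~\cite{du}, and pads them level by level to dimension $O(H^2/\varepsilon^2)$. It then bounds the growth of the weight vector by matrix norm estimates, bounds the norm of the optimal weight vector from below, and extends the estimates to replay buffers. The growth bound requires control of an inverse Gram matrix, and that step has a gap, which we describe in Section~\ref{sec:related}.

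Our main contribution is a complete proof that needs none of this linear algebra. We keep the tree and the plan of showing that the weights grow slowly, and we change the features. With a single feature that equals $Q^*$ except at the root, the Gram matrix is a number that one of its terms bounds from below, and the desired weight is $1$. The proof uses only the Bellman equation and the formula for one-dimensional least squares. Our second contribution, on which that proof does not depend, is to remove the qualification ``if it converges'' from the lower bound.

\section{Preliminaries}

We consider a finite MDP with states $\mathcal S$, two actions, reward $r$, discount $\gamma\in(0,1)$ and initial distribution $\rho_0$. All our MDPs have deterministic transitions, and $s'$ denotes the successor of $(s,a)$. The optimal Q-function $Q^*$ is the fixed point of
\[
(\B Q)(s,a)=r(s,a)+\gamma\max_{a'}Q(s',a').
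\]
A policy $\pi$ has discounted marginal $d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s,\,a_t=a)$. For a distribution $D$ on state-action pairs, write $D(s)=\sum_aD(s,a)$, $\ip{f}{g}{D}=\mathbb E_D[fg]$ and $\|f\|_D^2=\ip{f}{f}{D}$.

As in~\cite{discor}, Q-learning means exact fitted Q-iteration with linear features $\Phi$:
\[
Q_k=\Phi w_k,\qquad w_{k+1}=\arg\min_w\|\Phi w-\B Q_k\|_{D_k}^2,
\]
started with $w_0$ equal or close to zero. For a single feature $\phi$ with $\ip{\phi}{\phi}{D_k}>0$, this reads
\begin{equation}\label{eq:update}
w_{k+1}=\frac{\ip{\phi}{\B(w_k\phi)}{D_k}}{\ip{\phi}{\phi}{D_k}}.
\end{equation}

\paragraph{Training distributions.} We call a finite convex combination of marginals $d^\pi$ a \emph{rollout distribution}. This includes the on-policy distribution $d^{\pi_k}$ and the replay buffer, which averages the marginals of the policies used so far. (A sum in place of the average gives the same projection.) The policies may depend on the run in any way. We let $\bar p\in[0,\frac12]$ be any common lower bound on their action probabilities. The value $\bar p=0$ is always allowed, so this restricts nothing.

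\section{Absence of Corrective Feedback with a Single Feature}

We first describe the example and the intuition behind it. We then state the lower bound and examine its consequences.

\subsection{A Didactic Example}\label{sec:example}

\paragraph{Tree construction.} Fix $H\ge2$. The MDP is the full binary tree of~\cite{discor}, with levels $0,\dots,H-1$. Episodes start at the root $s_0$, and the two actions lead to the two children. Both actions at a leaf lead to one absorbing terminal state, so $|\mathcal S|=2^H$. One pair $z=(s^*,a^*)$ at a leaf has reward $1$, and all other rewards are $0$. Let $z_0$ be the pair at the root that begins the path to $z$. Then $Q^*$ equals $\gamma^{H-1-h}$ at the level-$h$ pair of this path and vanishes off the path.

\paragraph{The feature.} Given $\varepsilon>0$, define
\begin{equation}\label{eq:feature}
\phi(s,a)=Q^*(s,a)+\varepsilon\,\mathbf 1\{s=s_0\}.
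\end{equation}
The weight $w=1$ gives $\|Q^*-w\phi\|_\infty=\varepsilon$. Note that $\phi\ge Q^*\ge0$, that $\phi(z)=1$, and that $\phi(z_0)=\varepsilon+\gamma^{H-1}$.

\paragraph{Intuitive explanation.} At a weight $w\in[0,1]$, the regression sees the following residuals.
\begin{center}
\begin{tabular}{lcc}
\toprule
Pairs & Residual $\B(w\phi)-w\phi$ & Mass under a rollout distribution\\
\midrule
the two root pairs & $-w\varepsilon$ & $1-\gamma$\\
the rewarded pair $z$ & $1-w$ & at most $(1-\gamma)\gamma^{H-1}$\\
all others & $0$ & the rest\\
\bottomrule
\end{tabular}
\end{center}
Inside the tree, a value and its target are wrong by the same factor $w$, so they agree. Only $z$ pulls the weight upward, and its mass is exponentially smaller than that of the root.

\subsection{Theoretical Analysis}

The following is Theorem~3.1 of~\cite{discor} with explicit constants. It includes the sharper dependence on $\bar p$ that appears in Appendix~C.2 of that paper.

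\begin{theorem}[Exponential lower bound]\label{thm:main}
Let $\gamma\in(0,1)$, $\varepsilon>0$ and $H\ge2$. On the tree MDP, which has $2^H$ states and two actions, the feature~\eqref{eq:feature} represents $Q^*$ to within $\varepsilon$. For every sequence of rollout distributions and every $k\ge0$,
\begin{equation}\label{eq:main}
\|Q_k-Q^*\|_\infty\ \ge\ 1-|w_0|-k\eta,
\qquad\text{where}\quad
\eta=\frac{\big(\gamma(1-\bar p)\big)^{H-1}}{(\varepsilon+\gamma^{H-1})^2}.
\end{equation}
In particular, if $|w_0|\le\frac14$, then on-policy or replay-buffer Q-learning can have $\|Q_k-Q^*\|_\infty\le\frac12$ only when
\[
k\ \ge\ \frac{\varepsilon^2}{4}\big(\gamma(1-\bar p)\big)^{-(H-1)}\ =\ \Omega(\gamma^{-H}).
\]
\end{theorem}

\begin{proof}
\textbf{(Sketch)} Comparing $z$ with $z_0$ shows that the reward has regression coefficient at most $\eta$. The Bellman equation gives $|\B(w\phi)|\le r+|w|\phi$. Hence $|w_{k+1}|\le|w_k|+\eta$, while the error at $z$ is $|1-w_k|$. Appendix~\ref{app:main} writes out these three steps in full.
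\end{proof}

The training distribution is responsible for this failure. The leaves-first ordering proposed in~\cite{discor} succeeds at its first step with the same feature. Proofs of this and the remaining results are in Appendix~\ref{app:rest}.

\begin{corollary}[Leaves-first distributions]\label{cor:leaves}
If $D_0$ is uniform on the pairs at the leaves, then $\|Q_1-Q^*\|_\infty=\varepsilon$ for every $w_0$. Later iterates equal $Q_1$ as long as $D_k(z)>0$ and $D_k(s_0)=0$.
\end{corollary}

\subsection{Slow Convergence with Exact Features}\label{sec:exact}

The statement in~\cite{discor} allows the algorithm never to become accurate. For fixed $\varepsilon$ and large $H$, that is what happens in Theorem~\ref{thm:main} (see the note in Appendix~\ref{app:main}). Setting $\varepsilon=0$ in the same proof gives runs that do converge.

\begin{corollary}[Exact feature, exploring policies]\label{cor:exact}
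On the tree MDP, let $\phi=Q^*$, $w_0=0$ and $\bar p>0$. For every sequence of rollout distributions, $Q_k\to Q^*$, but $\|Q_k-Q^*\|_\infty\le\frac12$ requires $k\ge\frac12\big(\gamma/(1-\bar p)\big)^{H-1}$. This is $\Omega(\gamma^{-H})$ when $\bar p\ge1-\gamma^2$.
\end{corollary}

For example, the condition holds with $\gamma=0.99$ and $\bar p=0.02$. With exact features, some condition is unavoidable on the tree.

\begin{theorem}[A limitation of the tree]\label{thm:limit}
On the tree MDP, take any features whose span contains $Q^*$. Let $w_0=0$ and let every policy be uniform. Then
\[
\|Q_k-Q^*\|_\infty^2\le\frac{(2\gamma)^k\,(2/\gamma)^H}{1-\gamma}.
\]
For fixed $\gamma<\frac12$, any fixed accuracy is therefore reached in $O(H)$ iterations.
\end{theorem}

Thus the perturbation in~\eqref{eq:feature} is what allows one argument on the tree to cover all discounts and all policies. A different MDP covers them all with exact features, at the price of one extremely rare initial state.

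\begin{theorem}[Exact features, arbitrary policies]\label{thm:all}
For every $\gamma\in(0,1)$ and $H\ge2$, there is an MDP with $2^H$ states, two actions and rewards in $[-1,1]$, together with two $[0,1]$-valued features whose span contains $Q^*$, with the following property. From $w_0=0$, every sequence of rollout distributions gives $Q_k\to Q^*$, but $\|Q_k-Q^*\|_\infty>\frac12$ for all $k\le\gamma^{-H}$.
\end{theorem}

\section{Related Work}\label{sec:related}

The closest work is~\cite{discor}, and we know of no other proof of its lower bound. The statement, the use of the tree (which also appears in~\cite{du}), the observation that the reward has exponentially small mass, and the strategy of bounding the growth of the weights all come from that paper. Its growth estimate, in Appendix~C.2 of the March 2020 version, controls $(\Phi^\top D\Phi)^{-1}$ through lower bounds on the Frobenius norms of $\Phi$ and $D$. Such bounds do not control the smallest eigenvalue. Indeed, the estimate uses only near-orthonormality and near-realizability of the features. One-hot features have both properties, yet under a fully supported distribution they give exact value iteration, which solves the tree in $H$ steps from $w_0=0$. The theorem asks only for the existence of suitable features, so changing them repairs the argument.

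Examples with one parameter have a long history in ADP, including the divergence example of Tsitsiklis and Van Roy~\cite{tvr96}. Our feature has two closer precedents. Kolter~\cite{kolter} perturbs one coordinate of the true value function to obtain a feature with arbitrarily poor off-policy TD solutions. Amortila, Jiang and Xie~\cite{ajx} use a feature proportional to the value function to simplify a lower bound for batch RL. Both constructions choose an unfavorable off-policy distribution, whereas Theorem~\ref{thm:main} bounds the iteration count under every distribution that rollouts can generate.

Koller and Parr~\cite{kp} showed that on-policy weighting can give misleading values at rarely visited states. The amplification of approximation error by the training distribution is quantified in~\cite{ajs,ms}, and Theorem~\ref{thm:all} applies this known effect to a transient error in the targets. Theorem~\ref{thm:limit} adapts the standard weighted-norm contraction argument~\cite{tvr97}. See~\cite{mmr} for a related condition in Q-learning and~\cite{vk} for weighting by discounted marginals.

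\section{Discussion and Open Problems}

The exponential lower bound follows from the fact that a rescaled copy of $Q^*$ satisfies the Bellman equation wherever the reward is zero. Only the rewarded transition can correct the scale, and rollouts give it little weight. Our results concern this lower bound. The two other theorems in the main text of~\cite{discor}, which motivate the DisCor weights, need amendment before they can be proved, as Appendix~\ref{app:other} shows.

One question remains. Corollary~\ref{cor:exact} needs sufficient exploration, and Theorem~\ref{thm:all} uses a doubly exponentially small initial probability. We do not know whether, for $\gamma$ near $1$, exact features on the tree can force exponentially slow convergence under nearly greedy policies.

\begin{thebibliography}{99}
\bibitem{discor} A. Kumar, A. Gupta and S. Levine. DisCor: Corrective feedback in reinforcement learning via distribution correction. \emph{NeurIPS}, 2020. Statements and numbering follow arXiv:2003.07305, March 2020.
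\bibitem{du} S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem{tvr96} J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22, 1996.
\bibitem{kolter} J. Z. Kolter. The fixed points of off-policy TD. \emph{NeurIPS}, 2011.
\bibitem{ajx} P. Amortila, N. Jiang and T. Xie. A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.
\bibitem{kp} D. Koller and R. Parr. Policy iteration for factored MDPs. \emph{UAI}, 2000.
\bibitem{ajs} P. Amortila, N. Jiang and C. Szepesv\'ari. The optimal approximation factors in misspecified off-policy value function estimation. \emph{ICML}, 2023.
\bibitem{ms} D. Maran and C. Szepesv\'ari. Beyond least squares: Uniform approximation and the hidden cost of misspecification. arXiv:2612.22499, 2026.
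\bibitem{tvr97} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5), 1997.
\bibitem{mmr} F. S. Melo, S. P. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
\bibitem{vk} L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
\end{thebibliography}

\appendix
\part*{Appendices}

\section{Detailed Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $D$ be any rollout distribution. Since $D(s_0)=1-\gamma$ and $\phi\ge\varepsilon$ at the root, we have $\ip{\phi}{\phi}{D}>0$, so~\eqref{eq:update} applies.

\paragraph{Step 1: The reward has a small regression coefficient.} The pair $z_0$ can occur only at time $0$. The pair $z$ can occur only at time $H-1$, and it requires $z_0$ followed by $H-1$ prescribed actions, each of probability at most $1-\bar p$. Hence
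\[
D(z)\le\big(\gamma(1-\bar p)\big)^{H-1}D(z_0)
\]
when $D$ is the marginal of one policy, and by linearity when $D$ is a mixture. The right side equals $\eta\,\phi(z_0)^2D(z_0)$, so
\begin{equation}\label{eq:reward}
\ip{\phi}{r}{D}=D(z)\le\eta\,\phi(z_0)^2D(z_0)\le\eta\,\ip{\phi}{\phi}{D}.
\end{equation}

\paragraph{Step 2: Bounding the targets.} The successor $s'$ of a pair $(s,a)$ is never the root, so $\phi(s',\cdot)=Q^*(s',\cdot)$. The Bellman equation gives
\[
\gamma\max_{a'}\phi(s',a')=Q^*(s,a)-r(s,a)\le\phi(s,a).
\]
Since $r$ and $\phi$ are nonnegative, it follows that for every real $w$, pointwise,
\begin{equation}\label{eq:target}
|\B(w\phi)|\le r+|w|\,\phi.
\end{equation}

\paragraph{Step 3: Bounding the weight.} Substituting~\eqref{eq:target} and then~\eqref{eq:reward} into~\eqref{eq:update}, and using $\phi\ge0$,
\[
|w_{k+1}|\le\frac{\ip{\phi}{r}{D_k}}{\ip{\phi}{\phi}{D_k}}+|w_k|\le\eta+|w_k|.
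\]
Thus $|w_k|\le|w_0|+k\eta$. Since $Q^*(z)-Q_k(z)=1-w_k$, this proves~\eqref{eq:main}. If $|w_0|\le\frac14$ and the error is at most $\frac12$, then $k\ge1/(4\eta)\ge\frac{\varepsilon^2}{4}(\gamma(1-\bar p))^{-(H-1)}$. \qed

\paragraph{A note on the bound.} The weights in fact never exceed $M=\max\{|w_0|,\gamma^{H-1}/\varepsilon^2\}$ in magnitude. If $|w_k|\le M$, the identity in Step~2 gives $|\B Q_k|\le r+MQ^*=M\phi+r-M\varepsilon\mathbf 1\{s=s_0\}$. Since $D_k(z)\le\gamma^{H-1}D_k(s_0)$,
\[
|w_{k+1}|\le M+\frac{D_k(z)-M\varepsilon^2D_k(s_0)}{\ip{\phi}{\phi}{D_k}}\le M.
\]
So when $|w_0|\le\frac14$ and $\gamma^{H-1}\le\varepsilon^2/4$, the error is at least $\frac34$ at every iteration.

\section{Proofs of the Remaining Results}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:leaves}]
The feature vanishes at the terminal state, so $\B Q_0=r=\phi$ at the leaves, and~\eqref{eq:update} gives $w_1=1$. Moreover $\B\phi=Q^*$, which equals $\phi$ away from the root. Hence $w=1$ is preserved whenever $D_k(s_0)=0$ and $D_k(z)>0$.
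\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Put $c=(1-\gamma)\gamma^{H-1}\bar p^{\,H}>0$. Then $c\le D_k(z)\le\ip{\phi}{\phi}{D_k}\le1$, so~\eqref{eq:update} applies. Steps~1--3 hold unchanged with $\varepsilon=0$ and $\eta=((1-\bar p)/\gamma)^{H-1}$, and error at most $\frac12$ forces $k\ge1/(2\eta)$. If $\bar p\ge1-\gamma^2$, then $\eta\le\gamma^{H-1}$.

For $w\ge0$ we have $\B(wQ^*)=wQ^*+(1-w)r$. By induction, $w_k\in[0,1]$ and
\[
1-w_{k+1}=\left(1-\frac{D_k(z)}{\ip{\phi}{\phi}{D_k}}\right)(1-w_k)\le(1-c)(1-w_k).
\]
Therefore $w_k\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $d$ be the marginal of the uniform policy, and let $e_k=Q_k-Q^*$. Every state $x$ satisfies $d(x)\ge\gamma\sum_{(s,a):\,s'=x}d(s,a)$ and $d(x,a)=d(x)/2$. The projection fixes $Q^*$ and is nonexpansive in $\|\cdot\|_d$, so
\[
\|e_{k+1}\|_d^2\le\|\B Q_k-\B Q^*\|_d^2
\le\gamma^2\sum_{s,a}d(s,a)\max_{a'}e_k(s',a')^2
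\le\gamma\sum_xd(x)\sum_{a'}e_k(x,a')^2=2\gamma\|e_k\|_d^2.
\]
The claim follows because $\|e_0\|_d\le1$ and every pair has mass at least $(1-\gamma)(\gamma/2)^H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $N=\lceil\gamma^{-H}\rceil$ and $\delta=\gamma^N$. The states are $u$, $y$ and a set $X$ of $2^H-2$ others. Every action at every state leads to $u$. The reward is $1-\gamma$ at $u$ and $-\gamma$ elsewhere, so $Q^*$ is $1$ at $u$ and $0$ elsewhere. The initial distribution gives $y$ mass $\delta^2/(1+\delta^2)$ and spreads the rest uniformly over $X$. Every rollout distribution thus has $D(u)=\gamma$ and $D(y)=\delta^2D(X)>0$.

Take the features $\mathbf 1_u$ and $\mathbf 1_y+\delta\mathbf 1_X$, with weights $\alpha$ and $\beta$. The weights $(1,0)$ represent $Q^*$. The features have disjoint supports, so the regression splits in two. The target at $u$ is $1-\gamma+\gamma\alpha_k$, which gives $\alpha_k=1-\gamma^k$. The target elsewhere is then $-\gamma+\gamma\alpha_k=-\gamma^{k+1}$, so
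\[
\beta_{k+1}=-\gamma^{k+1}\,\frac{D_k(y)+\delta D_k(X)}{D_k(y)+\delta^2D_k(X)}=-\gamma^{k+1}\,\frac{1+\delta}{2\delta}.
\]
Hence $(\alpha_k,\beta_k)\to(1,0)$. At $k=0$ the error at $u$ is $1$. For $1\le k\le N$ the error at $y$ is $|\beta_k|>\gamma^{k-N}/2\ge\frac12$.
\end{proof}

\section{Remarks on Theorems 4.1 and 4.2 of~\cite{discor}}\label{app:other}

These remarks concern the literal statements in the March 2020 version. They do not bear on the empirical results for DisCor.

\paragraph{The optimal distribution.} Theorem~4.1 of~\cite{discor} asserts that a training distribution minimizing $\mathbb E_{d^{\pi_k}}|Q_k-Q^*|$ satisfies $p\propto e^{-|Q_k-Q^*|}\,|Q_k-\B Q_{k-1}|$. Take three equally likely initial states, each with a single action that ends the episode, with rewards $0$, $1$ and $3$. Let the feature be $1$ on these states and $0$ at the terminal state. Both $Q^*$ and the targets equal the rewards, and the fitted weight $w$ is their $p$-weighted mean. The objective is proportional to $|w|+|w-1|+|w-3|$, whose unique minimizer $w=1$ is attainable. Indexing states by their rewards, every optimal $p$ therefore has $p(0)=2p(3)$. At $w=1$ the asserted formula gives $p\propto(e^{-1},0,2e^{-2})$, which violates this relation. So no optimal distribution has the asserted form.

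\paragraph{The error bound.} Theorem~4.2 of~\cite{discor} bounds $|Q_k-Q^*|$, for all large $k$, by discounted sums of the fitting errors $|Q_i-\B Q_{i-1}|$ and of the distances from $\pi_i$ to $\pi^*$. Take one state, one action, reward $1$, a tabular Q-function and $Q_0=0$. Both sums vanish, while $|Q_k-Q^*|=\gamma^k/(1-\gamma)>0$ for every $k$. The bound needs a term for the initial error.

\end{document}
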